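# Bandits with Probing: Optimal Regret from Winner Labels Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner probes at most $k$ of $n$ independent arms in each round and earns the largest reward, but is told only which arm won. We determine its minimax regret against the best single arm, up to universal constants, for all $2\le k<n$ and every horizon $T$. With $\delta=(n-k)/n$, it is
$$\delta\min\{T,n/k\}+\frac{\delta T}{k\min\{k,\log(e+\delta T/n)\}}.$$
The loss per round thus falls from $\delta/k$, which is optimal for dependent arms, to $\delta/k^2$. This settles the budget dependence left open by Guan (2026). For $k\le n/2$, complete rankings do not improve the rate, and we also obtain the sharp law for intermittently revealed values.

The upper bound rests on a rigidity theorem for the multilinear moments of measures on monotone curves, proved with polynomials whose roots are random. The same theorem shows that the choice probabilities of $k$ independent alternatives determine their utility distributions, after a common monotone change of scale, with a total error that stays bounded as $k$ grows.

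**Keywords:** probing, ordinal feedback, minimax regret, random utility, moment problems

## 1 Introduction

*Bandits with probing* (Bhaskara et al., 2023) let a learner try up to $k$ of $n$ arms in a round and keep the best outcome, while the benchmark commits to one arm. For independent arms, Guan (2026) showed that seeing the winning value reduces the regret to the coverage cost
$$\Phi_{n,k}(T)=\delta\min\{T,n/k\},\qquad \delta=(n-k)/n.$$
We study the channel that reports the winning label and no number at all. This is what a platform sees when a user picks one of $k$ suggestions. We ask how much numerical reward can be secured from such choices.

Guan left this case open. The label policy of that paper loses $O(\delta/k)$ per round, which is optimal for dependent arms, whereas its lower bound for independent arms decays to $\delta/k^2$. It was not known whether any policy could exploit independence. We prove that the exact rate is the *label law*
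$$\Phi_{n,k}(T)+\frac{\delta T}{k\,\ell(T)},\qquad \ell(T)=\min\{k,\log(e+\delta T/n)\}.$$
Independence starts to help after about $n/\delta$ rounds. Its benefit then grows logarithmically until it reaches a factor $k$.

**Independence puts the unknowns on a curve.** Given an arm's reward, its opponents beat it independently, with probabilities that all decrease as this reward grows. Its winning probabilities are therefore multilinear moments of a measure on an unknown monotone curve. The obstacle to learning is a rare high reward, which is mass near one end of the curve. The classical bound on such mass integrates the square of a polynomial, but no opponent can be probed twice in one round. We replace the square by a product of affine factors with random roots (Section 3).

**Flags replace winners.** The resulting test examines a whole group at once and flags the few members that could hide a rare high reward (Section 4). A bandit sampler reinforces flagged arms. In the end, either a good arm is sampled often enough to be kept, or the sampled groups are strong enough to replace it (Section 5).

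**Small menus have a price.** The test uses menus of many sizes, and small menus are relatively expensive near full coverage. We construct a hidden arm that is invisible in full menus and nearly invisible in almost full ones. It shows that the factor $\delta$ inside the logarithm is necessary (Section 6).

*Table 1: Label-only regret, apart from the coverage term. The first three rows are from Guan (2026).*

| Reward model | Bound | Rate |
|---|---|---|
| Dependent arms | minimax | $\delta T/k$ |
| Independent arms | upper | $\delta T/k$ |
| Independent arms | lower | $\delta T/\bigl(k\min\{k,\log(e+T/(n-k))\}\bigr)$ |
| Independent arms | minimax (Theorem 1) | $\delta T/\bigl(k\min\{k,\log(e+\delta T/n)\}\bigr)$ |

**Related work.** The closest result is the ambiguity bound of Guan (2026, Appendix K). It applies to a candidate whose winning probability is nearly $1/s$ in every menu of size $s$. A learner faces arbitrary probabilities, and our rigidity theorem needs no such fairness. We take the sampling rule of Section 5 and the starting family of Section 6 from that paper.

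Random arcsine roots are used to accelerate gradient descent (Altschuler and Parrilo, 2024), and our construction is a multilinear analogue of the fast decreasing polynomials of Ivanov and Totik (1990). The pinned sets of Section 5 are approximate stable lotteries in the sense of Cheng et al. (2020). A similar logarithmic gain in resolution occurs for mixtures of binomials (Vinayak et al., 2019), where the curve is known.

Random utility models go back to Thurstone (1927). Douglas (2001) proved asymptotic identifiability for the related nonparametric item response models. Chierichetti et al. (2024) predict choices from small menus without assuming independence, and Caragiannis et al. (2017) select high-welfare subsets from known rankings. Cesa-Bianchi and Papini (2026) study winner feedback in adversarial problems with a set benchmark.

## 2 Model and main results

Let $n>k\ge2$. The rewards $X_{i,t}\in[0,1]$ are independent across arms and i.i.d. across rounds. In round $t$, the learner probes a nonempty *menu* $S_t\subseteq[n]$ of size at most $k$ and earns $W_t=\max_{i\in S_t}X_{i,t}$. It observes only the winning label, with ties resolved by a fixed priority order. The regret is
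$$R_T=T\max_i\mathbb EX_i-\mathbb E\sum_{t\le T}W_t,$$
and $\mathcal V^{\rm lab}_{n,k}(T)$ is its minimax value over all product laws. An *anytime* policy does not know $T$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ hides only such constants.

**Theorem 1 (The label law).** *For all $n>k\ge2$ and $T\ge1$,*
$$\mathcal V^{\rm lab}_{n,k}(T)\asymp\Phi_{n,k}(T)+\frac{\delta T}{k\,\ell(T)}.\tag{2.1}$$
*One anytime policy attains the upper bound.*

If $\ell(T)<k$, then $\delta T\le ne^k$. This gives the following consequence.

**Corollary 2 (The $k^{-2}$ slope).** *This policy satisfies $R_T\le C(e^kn/k+\delta T/k^2)$ for every product law and every $T$.*

Guan (2026, Appendix H.6) asked whether this slope is achievable, and showed that it requires a startup cost exponential in $k$.

**Theorem 3 (Rankings and intermittent values).** *Let $k\le n/2$.*

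*(i) If the learner observes the complete ranking of each menu, the minimax regret still has the order (2.1).*

*(ii) Suppose the learner observes the winning label in every round, and also observes $W_t$ independently with probability $\rho\in(0,1]$. Then the minimax regret has order*
$$\Phi_{n,k}(T)+\min\Bigl\{\frac T{k\,\ell(T)},\frac n{k\rho}\Bigr\},$$
*and one policy attains it without knowing $T$ or $\rho$.*

Choices are unchanged when all utilities undergo the same increasing transformation. Under independence, little other freedom remains.

**Theorem 4 (What choices identify).** *Let $Y$ and $Y'$ each consist of $n$ independent atomless utilities in $[0,1]$, and let $2\le k\le n$. Suppose that their winning probabilities differ by at most $e^{-Ck}$ on every menu of size at most $k$. Then there is a nondecreasing $\psi:[0,1]\to[0,1]$ such that, for all $y$ and all $|S|\le k$,*
$$\sum_{i\in S}\Bigl|\arcsin\sqrt{\mathbb P(Y_i>\psi(y))}-\arcsin\sqrt{\mathbb P(Y'_i>y)}\Bigr|\le C.$$

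In particular, the distribution functions agree at every threshold to within $C/k$ on average over the alternatives. No smoothness or common shape is assumed. The right-hand side cannot tend to zero: an evenly matched pair above all other alternatives may be i.i.d., or one member may lie between the two halves of the other.

Our bounds are statistical. The constants are large, and we do not claim that the test of Section 4 is computationally efficient.

**Two known bounds.** We use the following results of Guan (2026, Sections 2 and 6.1). Even a learner that sees all probed rewards has minimax regret at least $\Phi_{n,k}(T)/2$. Moreover, an anytime label-only policy satisfies
$$R_T\le16\,\delta\min\{T,(n+T)/k\}.\tag{2.2}$$

**Removing ties.** Attach to each reward its label priority and an independent uniform variable, and order these triples lexicographically. Apply the distribution function of the equal mixture of the $n$ triples. This gives independent atomless *scores* $Y_i\in[0,1]$, and the largest score almost surely wins. For each $x$, the number $y=n^{-1}\sum_i\mathbb P(X_i\le x)$ satisfies $\{X_i>x\}=\{Y_i>y\}$ almost surely for all $i$. We write
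$$p_i(y)=\mathbb P(Y_i>y),\qquad F_S(y)=\prod_{i\in S}(1-p_i(y)).$$

Sections 3–5 prove the upper bound in Theorem 1. Section 6 proves the lower bound and Theorem 3(i). Appendices B and C prove Theorem 4 and Theorem 3(ii).

## 3 Moments along a monotone curve

### 3.1 A rigidity theorem

A *chain* is a closed subset of $[0,1]^r$ that is totally ordered coordinatewise. A *chain measure* is a finite positive measure supported on a chain. Its moment vector $w(\mu)$ has entries
$$w_A(\mu)=\int\prod_{i\in A}(1-p_i)\,\mu(dp),\qquad A\subseteq[r].$$

Fix a center $o\in[0,1]^r$, and put $\varphi_i(t)=t/\sqrt{o_i(1-o_i)+t}$, with $\varphi_i(0)=0$. Each $\varphi_i$ is increasing and subadditive, and
$$\varphi_i(t)\le\sqrt t,\qquad\varphi_i(\lambda t)\le\max\{\lambda,\sqrt\lambda\}\,\varphi_i(t).\tag{3.1}$$
Define the distance from $o$ and the concentration at $o$ by
$$d_o(p)=\sum_i\varphi_i(|p_i-o_i|),\qquad M_o(\mu)=\sup_{v\ge1}\frac{\mu\{d_o\le v\}}{v^4}.$$
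The policy needs only $o=0$, where $d_0(p)=\sum_i\sqrt{p_i}$.

The *envelope* of a chain $\Gamma$ is $t_i(v)=\sup\{|p_i-o_i|:p\in\Gamma,\ d_o(p)\le v\}$, with $\sup\varnothing=0$. A nonempty compact chain has a least and a greatest point, and each supremum is attained at one of them. Hence
$$\sum_i\varphi_i(t_i(v))\le2v.\tag{3.2}$$

**Theorem 5 (Chain rigidity).** *There is a universal $C_0\ge1$ such that any two chain measures $\mu,\mu'$ on $[0,1]^r$, possibly on different chains, satisfy for every $o$*
$$M_o(\mu')\le C_0\bigl(M_o(\mu)+e^{C_0r}\|w(\mu)-w(\mu')\|_\infty\bigr).$$

The chain assumption is essential. The uniform law on the diagonal has $M_0\le r^{-2}$. Rounding its coordinates independently to $\{0,1\}$ preserves all multilinear moments, but puts mass $1/(r+1)$ at the origin.

### 3.2 Random roots give a multilinear bump

We use two lemmas proved in Appendix A. The first gives a random affine factor whose expected logarithm is never positive, and is negative near the edge of a prescribed root-free interval. We omit the coordinate index.

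**Lemma 6 (One random root).** *For $o\in[0,1]$ and $h\in(0,1]$, there is a real random variable $z$ with $|z-o|>h$ and the following properties. Put $g(p)=(z-p)/(z-o)$ and $f=\max\{\log|g|,-\Lambda\}$, where $\Lambda\ge1$ is arbitrary.*

*(a) For $p\in[0,1]$ and $t=|p-o|$, we have $-\varphi(t)\le\mathbb E\log|g(p)|\le0$. If $t\le h$, then $\mathbb E\log|g(p)|\le-\varphi(t)^4/(8\varphi(h)^3)$.*

*(b) For the same $p$ and $t$, we have $0\le\mathbb Ef(p)-\mathbb E\log|g(p)|\le Ce^{-\Lambda/2}\varphi(t)$.*

*(c) For every $t>0$, we have $\mathbb P(|z-o|\le t)\le C\varphi(t)$ and $\mathbb E\sup_{|x-o|\le t}f(x)^2\le C\Lambda^2\varphi(t)$.*

The second lemma controls fluctuations along an entire chain.

**Lemma 7 (A maximal inequality).** *Let $\Gamma\subseteq\prod_iI_i$ be a chain, where the $I_i$ are compact intervals. Let $f_i$ be independent random continuous functions on $I_i$, and let $B_i$ be $\sup|f_i|$ plus the total variation of $f_i$. Then*
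$$\mathbb E\sup_{p\in\Gamma}\Bigl|\sum_i\bigl(f_i(p_i)-\mathbb Ef_i(p_i)\bigr)\Bigr|\le4\Bigl(\sum_i\mathbb EB_i^2\Bigr)^{1/2}.$$

We now mix root-free intervals of all scales. At distance $v$, the logarithm of the product will have drift of order $-v^{3/4}$ and fluctuations of order $\sqrt v\log v$.

**Lemma 8 (A multilinear bump).** *There are universal $c_0\in(0,1/4]$ and $L_0\ge1$ with the following property. Given chains $\Gamma,\Gamma'$, a center $o$, and numbers $\tau\ge1$ and $L\ge L_0$, there is a polynomial $\Psi(p)=\sum_Aa_A\prod_{i\in A}(1-p_i)$ with $\sum_A|a_A|\le e^{Cr}$ such that, for $p\in\Gamma\cup\Gamma'$ and $v=d_o(p)/\tau$,*
$$\Psi(p)\ge\tfrac12\ \text{ if }v\le c_0,\qquad 0\le\Psi(p)\le e^L\ \text{ if }v\le L,\qquad|\Psi(p)|\le e^{-v^{2/3}}\ \text{ if }v>L.$$

**Proof.** For $v\ge c_0$, let $h_i(v)$ be the largest of $(c_0/r)^2$ and the envelopes of the two chains at radius $v\tau$. By (3.1) and (3.2),
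$$\sum_i\varphi_i(h_i(v))\le5v\tau.\tag{3.3}$$
Put $v_s=2^sL$ for integers $s\ge0$. Choose factors $g_i$ independently as follows. With probability $1-1/\tau$, set $g_i\equiv1$. Otherwise, draw $s$ with probability $(1-2^{-1/4})2^{-s/4}$, and take $g_i$ from Lemma 6 with center $o_i$ and $h=h_i(v_s)$. Let
$$\Psi(p)=\prod_ig_i(p_i),\qquad U(p)=\mathbb E\log|\Psi(p)|.$$
Below, $p$ ranges over $\Gamma\cup\Gamma'$. If $d_o(p)\le L\tau$, then $|p_i-o_i|\le h_i(L)$ for all $i$, so every factor is positive.

*Drift.* Lemma 6(a) gives $-d_o(p)/\tau\le U(p)\le0$. Suppose $v_s/2<d_o(p)/\tau\le v_s$ with $s\ge1$. Every scale contributes nonpositively, so we may keep only scale $s$. Hölder's inequality and (3.3) give
$$U(p)\le-\frac{c2^{-s/4}}\tau\sum_i\frac{\varphi_i(|p_i-o_i|)^4}{\varphi_i(h_i(v_s))^3}\le-\frac{c2^{-s/4}}\tau\,\frac{d_o(p)^4}{(5v_s\tau)^3}\le-cv_s^{3/4}.\tag{3.4}$$

*Fluctuations.* For $v\ge c_0$, put $\Lambda=\log(e+v)$ and $f_i=\max\{\log|g_i|,-\Lambda\}$. Define
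$$Z(v)=\sup_{d_o(p)\le v\tau}\Bigl|\sum_if_i(p_i)-U(p)\Bigr|.$$
Apply Lemma 7 to the relevant part of each chain, with $I_i=[o_i-h_i(v),o_i+h_i(v)]$. Each $f_i$ has at most two monotone pieces, so $B_i\le5\sup|f_i|$. Lemma 6(c) and (3.3) give $\sum_i\mathbb EB_i^2\le C\Lambda^2v$. By Lemma 6(b), truncation changes the mean by at most $Cve^{-\Lambda/2}$. Therefore
$$\mathbb EZ(v)\le C\sqrt v\,\log(e+v),\tag{3.5}$$
where $C$ does not depend on $c_0$ or $L$.

*A good realization.* Take $c_0$ small and $L_0$ large. Each of the following events then has probability at least $4/5$.

1. $Z(v_s)\le v_s^{2/3}$ for all $s\ge0$. This follows from (3.5), Markov's inequality, and a union bound.
2. $Z(c_0)\le1/4$, again by (3.5).
3. No $g_i$ has a root within $2h_i(c_0)$ of $o_i$. By Lemma 6(c) and (3.3), this fails with probability at most $Cc_0$.
4. $\sum_A|a_A|\le e^{Cr}$. A factor with root $z$ has coefficient norm at most $1+2/|z-o_i|$. The logarithm of this bound has bounded mean, because $\mathbb P(|z-o_i|\le t)\le C\sqrt t$.

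Fix a realization in all four events. Since $\log|\Psi|\le\sum_if_i$, the first event and (3.4) give both upper bounds when $L_0$ is large. If $d_o(p)\le c_0\tau$, the third event makes every factor at least $1/2$, so no truncation occurs. Then $\log\Psi(p)\ge-c_0-1/4>-\log2$. ∎

### 3.3 The negative tail is absorbed

**Proof of Theorem 5.** Fix a universal $L\ge L_0$ so large that
$$\sum_{s\ge0}e^{-(2^sL)^{2/3}}(2^{s+1}L/c_0)^4\le\tfrac14.$$
For $v\ge1$, apply Lemma 8 to the two supports with $\tau=v/c_0$. Summing over dyadic shells gives
$$\int\Psi\,d\mu'\ge\tfrac12\mu'\{d_o\le v\}-\tfrac14v^4M_o(\mu'),\qquad\int\Psi\,d\mu\le Cv^4M_o(\mu).$$
The two integrals differ by at most $e^{Cr}\|w(\mu)-w(\mu')\|_\infty$. Divide by $v^4$ and take the supremum over $v$. Since $M_o(\mu')$ is finite, rearranging proves the theorem. ∎

## 4 Screening a group from labels

The test runs on a group $D$ while a *pinned* set $H$ stays in every menu. Later, $H$ will keep the cost of testing low. The test flags few arms, but it catches any arm with appreciable mass above a threshold that the other group members rarely reach.

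**Lemma 9 (Screening).** *There is a universal $C_1\ge1$ with the following property. Let $m,r$ be integers with $2\le r\le m/C_1$, and put $\varepsilon=1/(mr)$. Let $H\ne\varnothing$ and $D$ be disjoint, with $|D|\le m$. A test probes a fixed number, at most $me^{Cr}$, of menus $H\subseteq S\subseteq H\cup D$, and returns $\mathcal F\subseteq D$ such that:*

*(i) $\mathbb E|\mathcal F|\le m/32$.*

*(ii) If $q\in D$ and $y$ satisfy $u:=p_q(y)F_H(y)\in[C_1\varepsilon,1/16]$ and $F_{D\setminus\{q\}}(y)\ge1-8u$, then $\mathbb P(q\in\mathcal F)\ge1/2$.*

**Proof.** Split $D$ into $r$ possibly empty blocks $B_1,\dots,B_r$ of size at most $2m/r$. For each $A\subseteq[r]$, probe $H\cup\bigcup_{b\in A}B_b$ in $N_0=\lceil2^rr^4e^{2C_0r}/\varepsilon\rceil$ rounds.

For $j\in B_b$, let $\mu_j$ be the law of $(1-F_{B_{b'}}(Y_j))_{b'\ne b}$, restricted to the event that $j$ wins in $H\cup B_b$. This is a chain measure. By independence, $w_A(\mu_j)$ is the probability that $j$ wins the menu indexed by $A\cup\{b\}$. Let $\widehat w_j$ be the corresponding empirical frequencies, and put
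$$M_j=M_0(\mu_j),\qquad\widehat M_j=\inf_\nu\bigl\{M_0(\nu)+e^{C_0r}\|w(\nu)-\widehat w_j\|_\infty\bigr\},$$
where $\nu$ ranges over chain measures on $[0,1]^{r-1}$. With $a=2^{18}$, flag $j$ when $\widehat M_j>2a\varepsilon$.

Write $E_j=e^{C_0r}\|w(\mu_j)-\widehat w_j\|_\infty$. Since $d_0\le r$, the total mass of $\mu_j$ is at most $r^4M_j$. Each frequency thus has variance at most $r^4M_j/N_0$. Together with Theorem 5, this gives
$$\mathbb EE_j^2\le\varepsilon M_j,\qquad M_j/C_0-E_j\le\widehat M_j\le M_j+E_j.\tag{4.1}$$

*Few arms are flagged.* If $M_j>a\varepsilon$, then for some integer $s\ge0$,
$$\mu_j\{d_0\le2^{s+1}\}>a\varepsilon2^{4s}.\tag{4.2}$$
Let $y_s$ be the least $y\in[0,1]$ with $\sum_b\sqrt{1-F_{B_b}(y)}\le2^{s+2}$, and put $P_b=1-F_{B_b}(y_s)$. The events measured in (4.2) are disjoint for different $j\in B_b$. Each implies $Y_j\ge y_s$, because the omitted block adds at most one to the distance. Their probabilities therefore sum to at most $P_b$. The number of $j\in B_b$ satisfying (4.2) is at most
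$$\min\Bigl\{\frac{2m}r,\frac{P_b}{a\varepsilon2^{4s}}\Bigr\}\le m2^{-2s}\sqrt{2P_b/a}.$$
Since $\sum_b\sqrt{P_b}\le2^{s+2}$, at most $12m/\sqrt a$ arms have $M_j>a\varepsilon$. Any other arm is flagged only if $E_j>a\varepsilon$, which has probability at most $1/a$ by (4.1). Finally, $12/\sqrt a+1/a<1/32$.

*A rare high reward is flagged.* Let $q\in B_b$ satisfy the conditions in (ii). Then
$$\sum_{b'\ne b}(1-F_{B_{b'}}(y))\le-\log(1-8u)\le16u.$$
With probability at least $u/2$, arm $q$ is the only member of $H\cup B_b$ with a score above $y$. By Cauchy–Schwarz, $\mu_q\{d_0\le\sqrt{16ru}\}\ge u/2$. Hence
$$M_q\ge\min\Bigl\{\frac u2,\frac1{512r^2u}\Bigr\}\ge\min\Bigl\{\frac u2,\frac1{32r^2}\Bigr\}\ge\frac{C_1\varepsilon}{32}.$$
Take $C_1=256C_0^2a$. By (4.1), $E_q\le M_q/(2C_0)$ with probability at least $1/2$. In that case, $\widehat M_q\ge M_q/(2C_0)>2a\varepsilon$. ∎

## 5 From flags to a policy for every budget

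**Theorem 10 (A shortlist from labels).** *There are universal $c_1,C_2>0$ such that the following holds for every integer $2\le r\le c_1k$. A label-only procedure runs for a fixed number of rounds, at most $ne^{C_2r}$, and returns a random set $S$ with $|S|\le k/2$. For every arm $q$, its total expected shortfall $\mathbb E\sum_t(X_{q,t}-W_t)_+$ is at most $e^{C_2r}n/k$. For fresh rewards and all $q$ and $x$,*
$$\mathbb P\Bigl(\max_{i\in S}X_i>x\Bigr)\ge\mathbb P(X_q>x)-\frac C{kr}.\tag{5.1}$$

Set $m=\lfloor k/22\rfloor$, $\varepsilon=1/(mr)$, and $c_1=1/(44C_1)$, so that Lemma 9 applies.

### 5.1 A sampler that reinforces flags

We adapt the label sampler of Guan (2026), which uses square-root regularization (Zimmert and Seldin, 2021), to arbitrary flags. On a ground set of $n'\le n$ arms, put $\beta=2\sqrt{n'}$ and
$$x_t=\arg\min_x\Bigl\{\sum_{s<t}\langle g_s,x\rangle-2\beta\sum_i\sqrt{x_i}\Bigr\},\qquad\pi_{t,i}=\frac{x_{t,i}+1/n'}2,$$
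where $x$ ranges over probability vectors. In step $t$, draw $m$ independent proposals from $\pi_t$. Their distinct labels form the group $D_t$. Obtain flags $\mathcal F_t\subseteq D_t$, and set $g_{t,i}=-\mathbf 1\{i\in\mathcal F_t\}/\pi_{t,i}$.

The pathwise inequality of Guan (2026, Appendix E.3) states that, when the denominators are positive,
$$\sum_t\langle x_t-e_q,g_t\rangle\le2\beta\sqrt{n'}+\sum_{t,i}\frac{x_{t,i}^{3/2}g_{t,i}^2}{\beta+\sqrt{x_{t,i}}\,g_{t,i}}.$$
Here $x_{t,i}/\pi_{t,i}\le2$ and $\sqrt{x_{t,i}}/\pi_{t,i}\le\beta/2$. Thus every $q$ in the ground set satisfies
$$\sum_{t\le N}\frac{\mathbf 1\{q\in\mathcal F_t\}}{\pi_{t,q}}\le4n+4\sum_{t\le N}|\mathcal F_t|.\tag{5.2}$$

**Algorithm 1 (Shortlist with precision $r$).**

1. Run the sampler on $[n]$ for $n$ steps, probing each group once and flagging its winner. Let $H_1$ be a uniformly chosen group of this run.
2. Do the same on $[n]\setminus H_1$ for $\lceil rn/m\rceil$ steps to obtain $H_2$. Put $H=H_1\cup H_2$.
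3. Make $r$ independent runs on $[n]\setminus H$, each of $N=\lceil32n/m\rceil$ steps. Obtain the flags from Lemma 9 with $H$ pinned.
4. Let $G$ contain the arms that appear in at least one eighth of these $rN$ groups, and let $D$ be a uniformly chosen group among them. Return $S=H\cup G\cup D$.

### 5.2 A good arm is kept or replaced

**Proof of Theorem 10.** Every menu has size at most $3m$. Also $|G|\le8m$, so $|S|\le11m\le k/2$. The number of rounds is deterministic and at most $ne^{Cr}$.

*The pinned set.* Fix $q$, and let $\mathbb P_t$ denote probability given the history before step $t$. In the first two stages, consider the $m$ events that a specified proposal equals $q$ and all other proposals have smaller scores. These events are disjoint, so
$$\mathbb P_t(q\in\mathcal F_t)\ge m\pi_{t,q}\,\mathbb P_t\Bigl(Y_q>\max_{i\in D_t}Y_i\Bigr).$$
By (5.2), a fresh score $Y_q$ exceeds all scores in $H_1$ with probability at most $8/m$. Given any $H_1\not\ni q$, it exceeds all scores in $H_2$ with probability at most $8/r$.

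The first stage therefore has expected shortfall at most $8n/m$, and the second at most $\lceil rn/m\rceil$. Every later menu contains $H_1$ and has expected shortfall at most $8/m$. This proves the shortfall bound.

Now fix $y$ and suppress it in $F$. Put $p=p_q(y)$ and $\gamma=\mathbb E[\mathbf 1\{q\notin H\}F_H]$. Since $H_1$ and $H_2$ are disjoint, the two probability bounds give
$$p\gamma\le8/m,\qquad p^2\gamma\le64\varepsilon.\tag{5.3}$$
To prove (5.1), we bound the expectation of the deficit
$$p-(1-F_S)=\mathbf 1\{q\notin S\}\,pF_S-(1-p)(1-F_{S\setminus\{q\}}).\tag{5.4}$$
If $p>1/16$, this expectation is at most $p\gamma\le1024\varepsilon$.

*Small tail probabilities.* Suppose $p\le1/16$. Condition on $H$ and put $u=pF_H$. If $q\in H$ or $u<C_1\varepsilon$, the deficit is at most $C_1\varepsilon$. Assume that neither holds, and call a set $B$ *weak* if $F_{B\setminus\{q\}}\ge1-8u$.

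Consider the $m$ disjoint events that a specified proposal equals $q$, while the others avoid $q$ and form a weak set. Subsets of weak sets are weak, so Lemma 9(ii) gives
$$\mathbb P_t(q\in\mathcal F_t)\ge\tfrac12m\pi_{t,q}\,\mathbb P_t(q\notin D_t,\ D_t\text{ is weak}).$$
By Lemma 9(i), the right side of (5.2) has mean at most $4n+Nm/8\le Nm/4$. Hence $\mathbb P(q\notin D,\ D\text{ is weak})\le1/2$, and one of two cases holds.

- *The group $D$ is not weak with probability at least $1/4$.* Then $\mathbb E(1-F_{S\setminus\{q\}})\ge2u$. The first term of (5.4) is at most $u$, so the expected deficit is nonpositive.
- *The group $D$ contains $q$ with probability at least $1/4$.* The frequencies of $q$ in the $r$ runs are then i.i.d. in $[0,1]$ with mean at least $1/4$. Chebyshev's inequality gives $\mathbb P(q\notin G)\le16/r$, so the expected deficit is at most $16u/r$.

Averaging over $H$ and using (5.3) bounds the expected deficit by $C_1\varepsilon+16p\gamma/r\le(C_1+128)\varepsilon$. ∎

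### 5.3 Completion and doubling

**Proof of the upper bound in Theorem 1.** Run Algorithm 1 and pad $S$ to size $\lfloor k/2\rfloor$. In every later round, complete $S$ uniformly at random to a $k$-set. An arm outside $S$ is omitted with probability $\omega=(n-k)/(n-\lfloor k/2\rfloor)\le2\delta$.

Let $q$ be an optimal arm. Whether or not $q\in S$, the conditional expected reward is at least
$$(1-\omega)\,\mathbb EX_q+\omega\,\mathbb E\Bigl[\max_{i\in S}X_i\Bigm|S\Bigr].$$
Integrating (5.1) over $x$ shows that, at every horizon up to $T$, the regret is at most
$$e^{C_2r}\frac nk+\frac{C\delta T}{kr}.\tag{5.5}$$

For a known $T\ge n$, take $r=\lfloor c\,\ell(T)\rfloor$ with $c=\min\{c_1,1/(2C_2)\}$. If $r<2$, then $\ell(T)$ is bounded and we use (2.2) instead. Otherwise $\delta T/n\ge1$, and
$$e^{C_2r}\le\sqrt{e+\delta T/n}\le\frac{C\delta T}{n\ell(T)}.$$
In both cases, the regret at every horizon up to $T$ is at most $C\delta T/(k\ell(T))$.

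The anytime policy uses (2.2) in the first $n$ rounds, at a cost of at most $32\Phi_{n,k}(T)$. After round $t_j=2^jn$, it restarts the preceding policy with horizon $t_j$. This epoch costs at most
$$C\delta\,\frac nk\,b_j,\qquad b_j=\frac{2^j}{\ell(t_j)}.\tag{5.6}$$
Since $\ell(2t)\le\ell(t)+\log2\le1.7\,\ell(t)$, the $b_j$ grow geometrically. The sum of (5.6) over $t_j<T$ is therefore at most $C\delta T/(k\ell(T))$. ∎

## 6 A rare reward hidden from ordinal feedback

### 6.1 The hidden family

We start from the rank family of Guan (2026, Appendix H.5). Let $K$ be a function on $[0,1]$ with $\int K=1$, and let $\alpha>0$ satisfy $\alpha\|K\|_\infty\le1/2$. Ordinary arms have uniform ranks in $[0,1]$. The rank of a hidden arm $q$ has density $1-\alpha K$ and an atom of mass $\alpha$ at one. In a menu of size $s$, the hidden arm wins with probability $1/s+\alpha\kappa_s$, where
$$\kappa_s=1-\int_0^1z^{s-1}K(z)\,dz$$
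is the *defect* of $K$.

Give rank one the reward one, and rank $z<1$ the reward $\epsilon z$. Let $O_q$ count the rounds that omit $q$. The regret is at least $\alpha\,\mathbb E_qO_q-\epsilon T$, and ordinal feedback does not depend on $\epsilon\in(0,1)$. We may thus let $\epsilon\downarrow0$.

Let $L_j$ be the Legendre polynomials on $[0,1]$ with $L_j(1)=1$, and put $K_R=\sum_{j<R}(2j+1)L_j$. The cited appendix shows that $|K_R|\le R^2$, that its defect vanishes for $s\le R$, and that $0\le\kappa_s\le e^{-R^2/s}$ otherwise. Choose
$$\Lambda=\log(e+\delta T/n),\qquad R=\min\{k,\lceil\sqrt{k\Lambda}\rceil\},\qquad\alpha=\frac1{64R^2}.$$
Then $k\le R^2\le4k\ell(T)$, and $0\le\kappa_s\le e^{-\Lambda}\le n/(\delta T)$ for $s\le k$. We will show that a suitable $K$ forces every policy to satisfy
$$\frac1n\sum_q\mathbb E_qO_q\ge\frac{\delta T}2.\tag{6.1}$$
This gives the lower bound $\delta T/(512k\ell(T))$. With the coverage bound, it completes Theorem 1 and Theorem 3(i). Below, $\mathbb P_0$ is the law when all arms are ordinary.

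### 6.2 Complete rankings for $k\le n/2$

Use $K=K_R$. Put $\sigma(f)=f(1)-\int fK_R$ and $\mathsf b_i(z)=\binom{s-1}iz^i(1-z)^{s-1-i}$. Consider a ranking of an $s$-set that places exactly $i$ arms below $q$. Its likelihood ratio against $\mathbb P_0$ is $1+\xi$, where $\xi=s\alpha\,\sigma(\mathsf b_i)\ge-1/2$.

The kernel $\sum_i\mathsf b_i(z)\mathsf b_i(z')$ has the diagonal form $\sum_j\lambda_jL_j(z)L_j(z')$ (Derriennic, 1981). At $z'=1$, it equals $z^{s-1}$. Since $\sigma(L_j)=\mathbf 1\{j\ge R\}$,
$$\sum_i\sigma(\mathsf b_i)^2=\sum_j\lambda_j\sigma(L_j)^2=\sum_j\lambda_j\sigma(L_j)=\sigma(z^{s-1})=\kappa_s.$$
The inequality $-\log(1+\xi)\le-\xi+\xi^2$ now bounds the one-round divergence by $s\alpha^2\kappa_s$. Menus without $q$ contribute nothing. By the chain rule and $\delta\ge1/2$,
$$\frac1n\sum_q\mathrm{KL}(\mathbb P_0\Vert\mathbb P_q)\le\frac Tn\,k^2\alpha^2e^{-\Lambda}\le\frac2{4096}.$$
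Pinsker's inequality bounds the average total variation by $1/64$. Since $n^{-1}\sum_qO_q\ge\delta T$ on every path, (6.1) follows.

### 6.3 Labels for $k>n/2$

An additive error in total variation would now swamp $\delta$. We instead bound the likelihood ratio on every path. Define
$$(\mathcal SK)(z)=K(z)+2kz^k-2k\int_z^1K(z/t)\,t^{k-1}\,dt.$$
Then $\|\mathcal SK\|_\infty\le3\|K\|_\infty+2k$, and Fubini's theorem gives
$$\int_0^1z^{s-1}(\mathcal SK)(z)\,dz=1-\kappa_s+\frac{2k}{k+s}\,\kappa_s.$$
Thus $\mathcal S$ multiplies the defect by $(s-k)/(s+k)$. Use $K=\mathcal S^2K_R$. It has integral one and $\|K\|_\infty\le17R^2$. For $s\le k$, its defect satisfies
$$0\le\kappa'_s\le e^{-\Lambda}\Bigl(\frac{k-s}{k+s}\Bigr)^2\le e^{-\Lambda}\Bigl(1-\frac sn\Bigr).$$
The defect is nonnegative and the ordinary arms are exchangeable. Hence every member of every $s$-set wins with probability at least $(1-2\alpha\kappa'_s)/s$.

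Put $a_t=1-|S_t|/n\ge\delta$. Let $t_*\le T$ be the first round with $\sum_{t\le t_*}a_t\ge\delta T$. For any round $t\le t_*$, the history before that round has likelihood ratio at least
$$1-2\alpha e^{-\Lambda}\delta T\ge1-2\alpha n\ge\tfrac12.$$
Consequently,
$$\frac1n\sum_q\mathbb E_qO_q\ge\frac12\,\mathbb E_0\sum_{t\le t_*}a_t\ge\frac{\delta T}2,$$
which is (6.1). ∎

## Appendix A. Random roots and fluctuations

### A.1 An arcsine law with a gap

**Proof of Lemma 6.** Put $\sigma^2=o(1-o)$ and
$$Q(x)=(x+3h)(1+3h-x)=x(1-x)+3h+9h^2.$$
Expanding around $o$ gives
$$Q(x)\ge\sigma^2+h\ \text{ if }|x-o|\le2h,\qquad Q(x)\le13(\sigma^2+h)\ \text{ if }|x-o|\le h.\tag{A.1}$$
On the two bands $[-3h,o-h]$ and $[o+h,1+3h]$, give $z$ the density
$$\frac{|x-o|}{\pi\sqrt{((x-o)^2-h^2)\,Q(x)}}.\tag{A.2}$$

To see that this is a probability density, let $\mathcal C(\zeta)=(\zeta-o)/\prod_e\sqrt{\zeta-e}$. The product runs over the four band endpoints and uses principal square roots. The function $\mathcal C$ is analytic off the bands and asymptotic to $1/\zeta$. Its boundary values on the bands from above equal $-i\pi$ times (A.2). By Cauchy's formula, (A.2) has mass one and $\mathcal C(\zeta)=\mathbb E(\zeta-z)^{-1}$.

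*Part (a).* The continuous function $x\mapsto\mathbb E\log|x-z|$ has derivative $\operatorname{Re}\mathcal C(x)$ away from the endpoints. This derivative is zero inside the bands. In the gap between them, it equals
$$-\frac{x-o}{\sqrt{(h^2-(x-o)^2)\,Q(x)}}.$$
Integrating from $o$ to $p$ and using (A.1) gives
$$-\mathbb E\log|g(p)|=\theta\,\frac{h-\sqrt{h^2-\min\{t,h\}^2}}{\sqrt{\sigma^2+h}}\quad\text{for some }\theta\in[\tfrac14,1].$$
This is at most $\min\{t,h\}/\sqrt{\sigma^2+h}\le\varphi(t)$. For $t\le h$, it is at least $(t/h)^2\varphi(h)/8$, and (3.1) gives $t/h\ge\varphi(t)^2/\varphi(h)^2$.

*Small intervals.* Every interval $I\subseteq[o-t,o+t]$ satisfies
$$\mathbb P(z\in I)\le C\sqrt{\frac{t|I|}{\sigma^2+t}}=C\varphi(t)\sqrt{|I|/t}.\tag{A.3}$$
To prove this, we may assume $t\ge h$. By (A.1), the part of $I$ with $|x-o|\le2h$ has mass at most $C\sqrt{h|I|/(\sigma^2+h)}$, which suffices. Elsewhere, (A.2) is at most $C/\sqrt{Q(x)}$. If $t\ge\sigma^2/2$, use $\int Q^{-1/2}\le C\sqrt{|I|}$ over this part. If $t<\sigma^2/2$, use $Q\ge\sigma^2/2$ on $I$ and $|I|\le2t$.

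*Part (b).* For $\lambda\ge1$, the event $|g(p)|<e^{-\lambda}$ implies $|z-p|\le2te^{-\lambda}$. By (A.3), it has probability at most $C\varphi(t)e^{-\lambda/2}$. Integrate over $\lambda\ge\Lambda$.

*Part (c).* The first claim follows from (A.3). With $\xi=t/|z-o|$, it gives
$$\mathbb P(\xi\ge\lambda)\le C\varphi(t)\max\{\lambda^{-1},\lambda^{-1/2}\}.$$
The supremum of $|f|$ on $[o-t,o+t]$ is at most $2\xi$ when $\xi\le1/2$, and at most $\Lambda+\log(1+\xi)$ otherwise. Integrating the tail bound proves the second claim. ∎

### A.2 The maximal inequality

**Proof of Lemma 7.** By symmetrization, the left side is at most $2\,\mathbb E\sup_{p\in\Gamma}|\sum_i\epsilon_if_i(p_i)|$, with independent random signs $\epsilon_i$. Condition on the $f_i$. Each is the distribution function of a signed measure on $I_i$ with total variation at most $B_i$. Hence
$$f_i(x)=B_i\,\mathbb E'[\eta_i\mathbf 1\{\zeta_i\le x\}]$$
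for auxiliary variables $\zeta_i\in I_i$ and $|\eta_i|\le1$. By Jensen's inequality, it suffices to fix these variables.

As $p$ runs through $\Gamma$, the sets $\{i:\zeta_i\le p_i\}$ are nested. The sums are therefore partial sums of the $\epsilon_iB_i\eta_i$ in one fixed order. Doob's inequality bounds their expected absolute maximum by $2(\sum_iB_i^2)^{1/2}$. Averaging over the $f_i$ finishes the proof. ∎

## Appendix B. Identification of independent utilities

**Proof of Theorem 4.** First let $n=k$. Write $p(\cdot)$ and $p'(\cdot)$ for the two curves of tail probabilities. Fix $y$, set $o=p'(y)$, and let $\Delta=\min_xd_o(p(x))$. We show that $\Delta\le C$, and may assume $\Delta>0$.

Let $\mu_j$ be the law of $(p_i(Y_j))_{i\ne j}$, and define $\mu'_j$ similarly. These are chain measures whose moments are the winning probabilities of $j$. Let $M_j$ and $M'_j$ be their concentrations at $(o_i)_{i\ne j}$.

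*The second curve has mass near $o$.* We have $\varphi_i(o_i)\ge o_i$ and $\varphi_i(1-o_i)\ge1-o_i$, so $d_o(p'(0))+d_o(p'(1))\ge k\ge2$. By continuity, some $\tilde y$ has $d_o(p'(\tilde y))=1$. Between $y$ and $\tilde y$, the distance is at most one. Thus $M'_j\ge|p'_j(\tilde y)-o_j|$, and $\sum_j\varphi_j(M'_j)\ge1$.

*A distant curve has little mass near $o$.* Let $t_j(v)$ be the envelope of the curve $p$, which vanishes for $v<\Delta$. Deleting one coordinate lowers $d_o$ by at most one, and $p_j(Y_j)$ is uniform. Therefore $M_j\le\sum_{s\ge0}2^{1-4s}t_j(2^{s+2})$. Subadditivity, (3.1), and (3.2) give
$$\sum_j\varphi_j(M_j)\le\sum_{s:\,2^{s+2}\ge\Delta}2^{1-2s}\,2^{s+3}\le\frac{128}\Delta.$$

If the winning probabilities differ by at most $\eta$, Theorem 5 now yields
$$1\le\frac{128C_0}\Delta+k\sqrt{C_0e^{C_0k}\eta}.$$
For $\eta\le e^{-Ck}$ with $C$ large, we obtain $\Delta\le256C_0$.

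Put $\theta_i(x)=\arcsin\sqrt{p_i(x)}$ and $\theta'_i(y)=\arcsin\sqrt{o_i}$. With $t=|p_i(x)-o_i|$ and $\sigma^2=o_i(1-o_i)$, their difference is at most $C\sqrt t$ in absolute value. It is also at most $Ct/\sigma$ when $t<\sigma^2/2$. Hence it is at most $C\varphi_i(t)$, and
$$\min_x\sum_i|\theta_i(x)-\theta'_i(y)|\le C.\tag{B.1}$$

*One transformation for all menus.* Now let $n\ge k$. Let $a(x,y)$ be the sum of the $\lfloor k/2\rfloor$ largest values of $(\theta_i(x)-\theta'_i(y))_+$, and define $b(x,y)$ from the negative parts. Then $a$ is nonincreasing in $x$ and nondecreasing in $y$, while $b$ has the opposite monotonicity. Moreover, $b(0,y)=a(1,y)=0$. The function
$$\psi(y)=\min\{x:a(x,y)\le b(x,y)\}$$
is thus nondecreasing, and $a=b$ at $(\psi(y),y)$.

Choose a $k$-set containing both maximizing index sets at this point. At every $x$, its total discrepancy is at least $a(\psi(y),y)$. Applying (B.1) to this set gives $a=b\le C$. Since $k\le3\lfloor k/2\rfloor$, every set of at most $k$ alternatives has discrepancy at most $3(a+b)$ at $x=\psi(y)$. ∎

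## Appendix C. Labels with intermittent values

**Proof of Theorem 3(ii).** For $k\le n/2$, Guan (2026, Appendix H.2) proves the stated lower bound with $\min\{k,\log(e+T/n)\}$ in place of $\ell(T)$. These quantities are comparable because $\delta\ge1/2$. Appendix H.1 of that paper gives a policy that uses the revealed values, knows neither $T$ nor $\rho$, and has regret at most $Cn/(k\rho)$.

Run the anytime policy of Section 5.3. Switch permanently to the value policy at the first $t_j$ by which at least $n\ell(t_j)$ values have been revealed. The revelations are independent of the label policy.

By Markov's inequality, the switching condition holds at $t_j$ with probability at most $\rho b_j$. When $\rho b_j\ge2$, a Chernoff bound shows that it fails with probability at most $e^{-\rho b_j/8}$.

For $T>n$, let $t_J$ be the last epoch boundary before $T$. By (5.6) and the geometric growth of the $b_j$, the label epochs after round $n$ cost at most $C(n/k)\min\{b_J,1/\rho\}$ in expectation. The value policy costs at most $Cn(k\rho)^{-1}\min\{1,\rho b_J\}$, which has the same order. Finally, $nb_J\le CT/\ell(T)$, and the first $\min\{n,T\}$ rounds cost at most $32\Phi_{n,k}(T)$. ∎
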